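# Limits of Stabilization by Independent Uncertainty in Reversible Networks of Positive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogura and Preciado certify the stability of a random network by requiring its averaged system to be stable with a margin. We bound how far this requirement can be relaxed by any method. We consider positive networks of scalar subsystems with independent coefficients and a symmetric, or more generally reversible, mean. Let $\Delta$ bound the fluctuation of one coefficient in symmetrizing coordinates, and let $d$ bound the self-decay rates. We show that a decay rate attained with probability at least $1/2$ exceeds that of the averaged system by at most $O(\Delta\log^5(e+d/\Delta))$. The bound involves neither the size of the network nor its row variances, and it is optimal up to the logarithmic factor. It fails without reversibility or independence. For viral spreading on undirected graphs, it yields a geometric program that bounds the cost of protection from below.

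## I. Introduction

A linear system with random, time-invariant coefficients is often analyzed by comparison with its averaged system. Ogura and Preciado [1] carry out this comparison for networks of positive systems. From the matrix concentration inequality of [2], they derive linear matrix inequalities and geometric programs that guarantee a given decay rate with a given probability. Their conditions require the averaged system to decay faster than the target, by a margin that grows with the row variances and the number $N$ of nodes.

Sharper norm estimates such as [3] can shrink this margin, but they do not say whether the averaged system is the right benchmark. The Perron root of a nonsymmetric matrix is not convex in its entries, and a random network can be stable with high probability while its average is very unstable. To rule this out, one needs a *lower* bound on the Perron root of a random nonnegative matrix $B$ in terms of its mean $M$.

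Several such bounds are known. For symmetric $M$, Kahan's theorem [4] gives an error of order $\|B-M\|\log N$, which can exceed the Perron root itself. Kingman's convexity theorem [5] gives a dimension-free bound, but it replaces each entry by its geometric mean and thus discards every link that can fail. The closest result we know is due to Chen, Cheng, and Fan [6]. For an incoherent symmetric mean of rank one that dominates the noise in norm, they locate the leading eigenvalue to within the noise of a single entry, up to logarithms of $N$. Leading eigenvalues have also been located for directed Erdős–Rényi graphs [7] and for means of low rank with delocalized eigenvectors [8], [9]. The bounds in [10] allow general variance profiles but concern centered entries.

In this paper, we treat every nonnegative symmetric mean, with no condition on its rank, spectral gap, eigenvectors, or dimension. If the entries of $B$ are independent and fluctuate by at most $\Delta$, we prove that
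$$\rho(B)\ge\rho(M)-O\bigl(\Delta\log^5(e+\rho(M)/\Delta)\bigr)$$
with any fixed probability less than one. The proof uses the second moment method for directed polymers [11], an inductive count in the style of Rosenfeld [12], and subexponential weights as in [13].

Section II states the problem. Section III gives the necessary condition for stability and its proof. Section IV applies it to design, and Section V tests its sharpness and its hypotheses.

### A. Mathematical Preliminaries

We write $\rho$ for the spectral radius, $\alpha$ for the largest real part of an eigenvalue, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_L$ for the Schatten $L$-norm. The order $\le$ and the product $\circ$ are entrywise, and $\preceq$ is the semidefinite order.

We use the following facts about nonnegative matrices. Their norm and spectral radius are monotone in the entries. An eigenvalue with a positive eigenvector equals the spectral radius. Finally, $(B^n)_{xx}\le\rho(B)^n$.

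The letter $C$ denotes universal constants that may change from line to line.

## II. Problem Formulation

Consider the network of scalar subsystems
$$\Sigma:\ \frac{dx}{dt}=Ax,$$
where the $N\times N$ random matrix $A$ is drawn once and has nonnegative off-diagonal entries. We assume the following.

- **A1)** The entries of $A$ are independent.
- **A2)** The mean is *reversible*: $PE[A]$ is symmetric for some $P=\operatorname{diag}(p_1,\dots,p_N)\succ0$.
- **A3)** For some $\Delta,d>0$, almost surely $\sqrt{p_i/p_j}\,|A_{ij}-E[A_{ij}]|\le\Delta$ and $A_{ii}\ge-d$ for all $i,j$.

Under A1), the entries $A_{ij}$ and $A_{ji}$ are independent, so the realizations of $A$ are in general not reversible.

We call $\Sigma$ *stable with decay rate* $\lambda>0$ if $\alpha(A)\le-\lambda/2$. This holds whenever a quadratic Lyapunov function decays at rate $\lambda$, which is the normalization of [1]. The sufficient conditions in [1] include
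$$E[A]^\top P+PE[A]+\lambda P\preceq-aI \tag{1}$$
for a positive diagonal matrix $P$ and a margin $a>0$. We ask for a converse.

**Problem 2.1.** Find $b$, as small as possible, such that stability with decay rate $\lambda$ and probability at least $1-\epsilon$ implies
$$E[A]^\top P+PE[A]+\lambda P\preceq bP \tag{2}$$
for the matrix $P$ in A2).

## III. Stability Analysis

We state the results in Subsection III-A and prove them in Subsection III-B.

### A. Necessary Conditions

**Theorem 3.1.** *There is a universal constant $C_1$ with the following property. Suppose that A1)–A3) hold and $\epsilon\le1/2$. If $\Sigma$ is stable with decay rate $\lambda$ with probability at least $1-\epsilon$, then (2) holds with*
$$b=C_1\Delta\log^5(e+d/\Delta). \tag{3}$$

Thus no test can certify a decay rate more than $b$ above that of the averaged system, even if its Lyapunov function depends on the realization. Section V shows that $b\ge2\Delta$ is unavoidable at $\epsilon=1/2$. We have not optimized $C_1$, and the result concerns orders of magnitude.

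The theorem follows from an estimate on Perron roots.

**Theorem 3.2.** *There is a universal constant $C_0$ with the following property. Let $B$ be a nonnegative random square matrix with independent entries and symmetric mean $M$. Suppose that $|B_{ij}-M_{ij}|\le\Delta$ almost surely, where $\Delta>0$. For every $\theta\in(0,1]$, with probability at least $1-\theta$,*
$$\rho(B)\ge\rho(M)-\frac{C_0\Delta}{\theta}\log^5\Bigl(e+\frac{\rho(M)}{\Delta}\Bigr).$$

Taking $\Delta=1$ gives a statement about graphs.

**Corollary 3.3.** *Take any finite undirected graph with largest adjacency eigenvalue $\mu$. Replace each edge by two opposite arcs, and keep each arc independently with probability $q$. With probability at least $0.99$, the resulting digraph has spectral radius at least $q\mu-C\log^5(e+q\mu)$.*

To our knowledge, even the lower bound $(1-o(1))q\mu$ was not known under the sole assumption $q\mu\to\infty$.

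### B. Proof

We construct a weighted count of closed walks that has small variance and is dominated, in conditional expectation, by the closed walks of $B$. The length of the walks is chosen according to $M$. It is the first length at which they stop spreading at a prescribed rate.

**Parameters.** The case $\rho(M)=0$ is trivial. After passing to a principal submatrix and rescaling, we may assume that $M$ is irreducible and $Mv=v$ for some $v>0$. Then $\|M\|=1$. Write $\delta$ for the rescaled $\Delta$. By enlarging $C_0$, we may assume that $\delta$ is below a small universal constant. Set
$$L=2\lceil12\log(1/\delta)\rceil,\qquad K=\Bigl\lfloor\frac{c\theta}{\delta L^4}\Bigr\rfloor,\qquad H=L^2K.$$
The universal constant $c\le1$ is fixed at the end, and the constants $C$ do not depend on it. If $K<2$, the asserted lower bound is negative for large $C_0$. We therefore assume $K\ge2$. Note that
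$$e^{-L}\le\delta^{24},\qquad H+1\le1/\delta,\qquad \theta\ge2\delta.$$

Put $\beta=1-1/K$ and $G=(I-\beta M)^{-1}$. This matrix is positive definite, has positive entries, and satisfies $Gv=Kv$ and $1\le G_{xx}\le K$.

**Walks.** Let $S_{xy}=\min(M_{xy},\delta)$. Whenever $M_{xy}>0$, draw two arcs from $x$ to $y$:

- a *fixed* arc of weight $M_{xy}-S_{xy}$;
- a *random* arc of weight $B_{xy}-M_{xy}+S_{xy}\in[0,2\delta]$.

Their weights sum to $B_{xy}$. Write $X_\omega$ for the weight of an arc $\omega$ and $m_\omega$ for its mean. A walk $\gamma$ is a sequence of consecutive arcs, and $m(\gamma)$ is the product of their means, with multiplicity.

A step along a random arc from $x$ to $y$ has *cost* $G_{xy}/S_{xy}$. Steps along fixed arcs cost nothing.

For an integer $k\ge1$, call $x$ and $y$ *$k$-close* if $(M^r)_{xy}>e^{-L\sqrt k/8}$ for some integer $0\le r\le K\sqrt k$. This relation is symmetric and grows with $k$. Let $\mathcal N_k(x)$ be the set of vertices $k$-close to $x$. From $\|M^r\|=1$ and $M^rv=v$, we get
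$$|\mathcal N_k(x)|\le\frac{\sqrt k}{\delta}e^{L\sqrt k/4},\qquad \sum_{y\in\mathcal N_k(x)}\frac{v_y}{v_x}\le\frac{\sqrt k}{\delta}e^{L\sqrt k/8}. \tag{4}$$

A walk with vertices $x_0,\dots,x_s$ is *admissible* if both of the following hold.

- **(a)** Any $H$ or fewer consecutive steps have total cost at most $16HK$.
- **(b)** If $0<t<t'<s$ and $t'-t\ge kH$ with $k\ge1$, then $x_t$ and $x_{t'}$ are not $k$-close.

Subwalks and reversals of admissible walks are admissible. Let $Q_s(x,y)$ be the sum of $m(\gamma)$ over admissible walks of length $s$ from $x$ to $y$. Then $Q_s$ is symmetric and $0\le Q_s\le M^s$.

Let $\mathcal D$ be the set of nonnegative diagonal matrices $D$ with at most $H+1$ nonzero entries and $\|DGD\|\le1$. Each such $D$ satisfies $D\le I$. Define
$$h(s)=\max_{D,D'\in\mathcal D}\|DQ_sD'\|,$$
$$g(s)=60\Bigl(\frac1{s+1}+\frac1K\Bigr)e^{-\varphi(s)},\qquad \varphi(s)=\frac sK+\sqrt{\frac sK}.$$
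A diagonal matrix with the single nonzero entry $K^{-1/2}$ belongs to $\mathcal D$. Hence
$$Q_s(x,y)\le120e^{-\varphi(s)}\quad\text{if } s\ge K\text{ and }h(s)\le g(s). \tag{5}$$
We also use the inequality
$$\sqrt{s+s'}\le\sqrt s+\tfrac12\sqrt{s'}\qquad(0\le s'\le s). \tag{6}$$

The first lemma selects the length of the walks.

**Lemma 3.4.** *There is a smallest integer $T\ge0$ with $h(T)>g(T)$, and $T>K$.*

*Proof.* Let $s\le K$ and $r=\lfloor s/2\rfloor$. If $f\ge0$ and $f^\top Gf\le1$, then
$$1\ge\sum_{i=0}^r\beta^{2i}\|M^if\|^2\ge\frac{r+1}4\|M^rf\|^2.$$
For two such vectors, $f^\top M^sf'\le\|M^rf\|\,\|M^rf'\|\le8/(s+1)$. Therefore $h(s)\le8/(s+1)\le g(s)$.

Now suppose that $h(s)\le g(s)$ for all $s$. From a fixed vertex $x_0$, run the Markov chain that takes an arc $\omega$ from $x$ to $y$ with probability $m_\omega v_y/v_x$. From any vertex $x$, the expected cost of a step is at most $(Gv)_x/v_x=K$.

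Let $Z_n$ be the probability that the first $nH$ steps form an admissible walk. We prove $Z_{n+1}\ge Z_n/2$ by induction, so we may use $Z_i\le2^{n-i}Z_n$ for $i\le n$. Suppose that admissibility first fails at length $t'+1$, where $nH\le t'<(n+1)H$.

If (a) fails, the steps between times $\max(n-1,0)H$ and $(n+1)H$ cost more than $16HK$. By the Markov property and Markov's inequality, this case has probability at most $Z_{\max(n-1,0)}/8\le Z_n/4$.

If (b) fails, then $x_{t'}\in\mathcal N_k(x_t)$ for some $t$ with $k=\lfloor(t'-t)/H\rfloor\ge1$. The walk up to time $t$ is admissible, which has probability at most $2^{k+1}Z_n$. The piece from $t$ to $t'$ is also admissible. There are at most $H^2$ pairs $(t,t')$ for each $k$. By (4) and (5), this case has probability at most
$$CZ_n\delta^{-3}\sum_{k\ge1}2^k\sqrt k\,e^{-kL^2+L\sqrt k/8}\le Z_n/4.$$

Thus $Z_n\ge2^{-n}$ for all $n$. But (5) gives $Z_n\le120e^{-nL^2}\sum_yv_y/v_{x_0}$, a contradiction for large $n$. ∎

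Choose $D_-,D_+\in\mathcal D$ attaining $h(T)$, and let $\mathcal U$ be the union of their supports. Call an admissible walk of length $T$ from $\operatorname{supp}D_-$ to $\operatorname{supp}D_+$ *good* if it also satisfies the following.

- **(c)** If $\min(t,T-t)\ge kH$ with $k\ge1$, then $x_t$ is not $k$-close to any vertex of $\mathcal U$.

Define $Q^{\rm good}$ as $Q_T$, using only good walks, and put $F=D_-Q^{\rm good}D_+$.

**Lemma 3.5.** $\|F\|\ge g(T)/2$.

*Proof.* Split a walk that violates (c) at an offending time $t$, and let $k=\lfloor\min(t,T-t)/H\rfloor$. Both pieces obey (5), and (6) gives
$$\varphi(t)+\varphi(T-t)\ge\varphi(T)+L\sqrt k/2.$$
There are at most $2H$ times $t$ for each $k$, and $|\mathcal U|\le2/\delta$. By (4), each entry of $D_-Q_TD_+-F$ is at most
$$C\delta^{-3}e^{-\varphi(T)}\sum_{k\ge1}\sqrt k\,e^{-L\sqrt k/4}\le C\delta^3e^{-\varphi(T)}.$$
This nonnegative matrix has at most $1/\delta$ nonzero rows and columns. Its norm is therefore at most $C\delta^2e^{-\varphi(T)}\le C\delta g(T)\le g(T)/2$. ∎

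The next lemma shows that the random arcs of a short admissible walk factor through $\mathcal D$. This step removes the row variances from the bound.

**Lemma 3.6.** *Take an admissible walk of length at most $H$. Let $W_{xy}=1$ if it uses a random arc between $x$ and $y$ in either direction, and let $W_{xy}=0$ otherwise. Then $W=DOD$, where $D\in\mathcal D$ is supported on the vertices of the walk and $\|O\|\le16LK$.*

*Proof.* We may assume $W\ne0$. Put $V=\beta\,S\circ W$ and
$$G_0=(G^{-1}+V)^{-1}=\sum_{s\ge0}\beta^s(M-S\circ W)^s.$$
This matrix is nonnegative and positive definite, and $G=G_0+G_0VG\ge G_0VG_0$.

Let $\tau^2=\operatorname{tr}(G_0WG_0W)$. With sums over the support of $W$,
$$
\begin{aligned}
\tau^2&=\sum_{(x,y),(x',y')}G_0(x,x')G_0(y',y)\\
&\le\sum_{(x,y),(x',y')}G_0(x,x')\frac{V_{x'y'}}{V_{xy}}G_0(y',y)
\le\sum_{(x,y)}\frac{G_{xy}}{V_{xy}}\le64HK.
\end{aligned}
$$
The first inequality follows by exchanging the two pairs and using $z+1/z\ge2$. The last uses (a) and $\beta\ge1/2$. Hence $\|G_0^{1/2}WG_0^{1/2}\|\le\tau\le8LK$, and so $W\preceq\tau(G^{-1}+V)$.

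Let $GWf=\kappa f$, where $\kappa=\rho(GW)$ and $f\ge0$ is nonzero. Since $G$ has positive entries, $\kappa>0$ and $f>0$. We have $f^\top G^{-1}f=f^\top Wf/\kappa$ and $f^\top Vf\le\delta f^\top Wf$. It follows that $1\le\tau/\kappa+\tau\delta$. Since $\tau\delta\le1/2$, we obtain $\kappa\le16LK$.

Define the nonnegative diagonal matrix $D$ by $D^2f=Wf/\kappa$. Then $GD^2f=f$, so $\|DGD\|=\rho(GD^2)=1$. On the support of $D$, put $O=D^{-1}WD^{-1}$, and extend it by zero. This matrix is symmetric and nonnegative, and $ODf=\kappa Df$. Thus $\|O\|=\kappa$. ∎

For a good walk $\gamma$, define $Q^\gamma$ by summing over the same walks as in $Q_T$, with $m_\omega$ increased by $2L\delta$ on every random arc of $\gamma$.

**Lemma 3.7.** $\|D_-(Q^\gamma-Q_T)D_+\|\le C\delta KL^3g(T)$.

*Proof.* Cut $\gamma$ into $J$ consecutive pieces of length $H$, the last possibly shorter. Lemma 3.6 gives matrices $W_j=D_jO_jD_j$ for these pieces. Put $u(s)=\exp\bigl(s/K+\frac12\sqrt{s/K}\bigr)$. We first show that, for each $D\in\{D_-,D_+,D_1,\dots,D_J\}$,
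$$\sum_{j=1}^J\sum_{s<T}\|DQ_sD_j\|\,u(s)\le CL. \tag{7}$$

On a circle of length $T$, place $D_j$ on the time interval of its piece, and place $D_\pm$ at $0$. For each $k\ge0$, at most five pieces have distance from $D$ in $[kH,(k+1)H)$. For $s<T$, the minimality of $T$ gives
$$\|DQ_sD_j\|u(s)\le g(s)u(s)=60\Bigl(\frac1{s+1}+\frac1K\Bigr)e^{-\frac12\sqrt{s/K}}.$$
The pieces with $k=0$ therefore contribute at most $C\log K\le CL$. The terms with $k\ge1$ and $s>K\sqrt k$ contribute at most $5\sum_{s>K}(s/K)^2g(s)u(s)\le C$.

In the remaining terms, (b) and (c) show that no vertex of $\operatorname{supp}D$ is $k$-close to a vertex of $\operatorname{supp}D_j$. Here we use $x_0,x_T\in\mathcal U$. Thus $\|DQ_sD_j\|\le\delta^{-1}e^{-L\sqrt k/8}$, and these terms contribute at most
$$5\delta^{-2}\sum_{k\ge1}\sqrt k\,e^{(2-L/8)\sqrt k}\le C.$$
This proves (7).

Now expand the weight of each walk in $Q^\gamma$ according to the steps at which the increment $2L\delta$ is chosen. The pieces between these steps are admissible, so
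$$0\le Q^\gamma-Q_T\le\sum_{n\ge1}(2L\delta)^n\sum_{s_0+\dots+s_n=T-n}\ \sum_{j_1,\dots,j_n}Q_{s_0}W_{j_1}Q_{s_1}\cdots W_{j_n}Q_{s_n}.$$
After multiplication by $D_-$ and $D_+$, each matrix product has norm at most
$$(16LK)^n\prod_{i=0}^n\|D_{j_i}Q_{s_i}D_{j_{i+1}}\|,$$
where $D_{j_0}=D_-$ and $D_{j_{n+1}}=D_+$.

Let $i_*$ index a largest $s_i$. Then $s_{i_*}<T$ and $s_{i_*}+1\ge(T+1)/(n+1)$. By repeated use of (6), the factor with index $i_*$ is at most
$$g(s_{i_*})\le(n+1)e^{2n}g(T)\prod_{i\ne i_*}u(s_i).$$
Removing this factor leaves two chains, anchored at $D_-$ and $D_+$, with $n$ factors in total. Sum each chain from its free end, using (7) and the symmetry of $Q_s$. There are $n+1$ choices of $i_*$, so the total is at most
$$g(T)\sum_{n\ge1}(n+1)^2(C\delta KL^3)^n.$$
Since $\delta KL^3\le1/L$ is small, the lemma follows. ∎

*Proof of Theorem 3.2.* A bounded distribution is a mixture of distributions with the same mean and at most two atoms, as in the Skorokhod embedding [14, Ch. 14]. By conditioning on the mixture components, we may assume that each random arc has weight
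$$X_\omega=\ell_\omega+w_\omega\xi_\omega.$$
Here $\ell_\omega,w_\omega\ge0$, $\ell_\omega+w_\omega\le2\delta$, and the $\xi_\omega$ are independent Bernoulli variables with means $\pi_\omega>0$.

Independently for each arc, take $L$ independent Bernoulli variables $\zeta_\omega^1,\dots,\zeta_\omega^L$ with mean $\pi_\omega/L$. Their maximum has mean at most $\pi_\omega$, so we can couple them with $\xi_\omega$ in such a way that all $\zeta_\omega^\nu\le\xi_\omega$. For integers $n\ge0$, with $0^0=1$, define
$$\Phi_\omega^\nu(n)=\ell_\omega^n+(m_\omega^n-\ell_\omega^n)\frac{L\zeta_\omega^\nu}{\pi_\omega}.$$
For fixed arcs put $\Phi_\omega^\nu(n)=m_\omega^n$. By the definition and the convexity of $z\mapsto z^n$,
$$E[\Phi_\omega^\nu(n)]=m_\omega^n,\qquad 0\le\Phi_\omega^\nu(n)\le(m_\omega+2L\delta)^n. \tag{8}$$

Moreover, for $n=n_1+\dots+n_L$,
$$E\Bigl[\prod_\nu\Phi_\omega^\nu(n_\nu)\Bigm|\xi_\omega\Bigr]\le X_\omega^n. \tag{9}$$
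Indeed, equality holds when $\xi_\omega=0$. The left side has mean $m_\omega^n\le E[X_\omega^n]$, which gives the inequality when $\xi_\omega=1$.

For a walk $\gamma$ that uses each arc $\omega$ exactly $n_\omega$ times, let $\Phi^\nu(\gamma)=\prod_\omega\Phi_\omega^\nu(n_\omega)$. For odd $\nu$, define $F_\nu$ as $F$, with $\Phi^\nu$ in place of $m$. For even $\nu$, define $F_\nu$ in the same way from $F^\top$, using the reversals of good walks. These matrices are independent, and their means alternate between $F$ and $F^\top$. Set
$$Y=\operatorname{tr}(F_1\cdots F_L).$$
Since $L$ is even and $T>K$, Lemma 3.5 gives
$$E[Y]=\|F\|_L^L\ge(\delta e^{-2T/K})^L. \tag{10}$$

We next bound the second moment. For odd $\nu$ and a good walk $\gamma$, (8) implies
$$E[\Phi^\nu(\gamma)F_\nu]\le m(\gamma)\bigl(F+D_-(Q^\gamma-Q_T)D_+\bigr).$$
The transposed bound holds for even $\nu$ and the reversed walk. The matrix added to $F$ has rank at most $H+1\le2^L$, so its Schatten $L$-norm is at most twice its spectral norm. By Lemmas 3.5 and 3.7, this is at most $C\delta KL^3\|F\|_L$.

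Expand one factor of $Y^2$ into $L$-tuples of walks. Independence and Hölder's inequality for Schatten norms then give
$$E[Y^2]\le(1+C\delta KL^3)^LE[Y]^2\le e^{Cc\theta}E[Y]^2.$$
Fix $c$ so small that $e^{Cc\theta}\le1+\theta/8$ for all $\theta\in(0,1]$. By Chebyshev's inequality, $\Pr(Y<E[Y]/2)\le\theta/2$.

Distinct terms of $Y$ correspond to distinct closed walks of length $LT$ starting in $\operatorname{supp}D_-$. Since $D_\pm\le I$, (9) yields
$$E[Y\mid\xi]\le\sum_{x\in\operatorname{supp}D_-}(B^{LT})_{xx}\le\delta^{-1}\rho(B)^{LT}.$$
By Markov's inequality and (10),
$$\Pr\bigl(Y\ge E[Y]/2,\ \rho(B)\le e^{-L/K}\bigr)\le\frac2\delta\Bigl(\frac{e^{-(L-2)T/K}}{\delta}\Bigr)^L\le\delta\le\frac\theta2.$$
Thus, with probability at least $1-\theta$,
$$\rho(B)>1-\frac LK\ge1-\frac{2\delta L^5}{c\theta}.$$
Undoing the rescaling proves the theorem. ∎

*Proof of Theorem 3.1.* The matrix $B=P^{1/2}AP^{-1/2}+dI$ satisfies the hypotheses of Theorem 3.2, and $\rho(B)=\alpha(A)+d$. By assumption, $\rho(B)\le d-\lambda/2$ with probability at least $1/2$. In particular, $d\ge\lambda/2$.

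If (2) fails, then $\rho(E[B])>d-\lambda/2+b/2$. Choose $t\in(0,1)$ with $\rho(tE[B])=d-\lambda/2+b/2$. Writing $\Lambda=\log(e+d/\Delta)$, we have
$$\log\bigl(e+(d+b)/\Delta\bigr)\le\bigl(6+\log(1+C_1)\bigr)\Lambda.$$
Choose $C_1$ so that $C_1/2>4C_0(6+\log(1+C_1))^5$. Theorem 3.2, applied to $tB$ with $\theta=1/4$, gives $\rho(B)\ge\rho(tB)>d-\lambda/2$ with probability at least $3/4$. This is a contradiction. ∎

**Remark 3.8.** For an arbitrary directed mean $M$, Theorem 3.2 holds with $M$ replaced in the conclusion by its reciprocal part $(\min(M_{ij},M_{ji}))_{i,j}$. To see this, multiply $B_{ij}$ by $\min(M_{ij},M_{ji})/M_{ij}\le1$ whenever $M_{ij}>0$.

## IV. Optimal Design

The geometric programs of [1] produce safe designs. We now give a geometric program that bounds from below the cost of every safe design.

Consider the spreading model of [1] on a simple undirected graph with adjacency matrix $(a_{ij})$:
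$$\frac{dx_i}{dt}=-d_ix_i+\sum_j\beta_{ij}a_{ij}x_j.$$
The recovery rates $d_i>0$ are fixed, and the transmission rates $\beta_{ij}$ are independent. The rate $\beta_{ij}$ equals $\overline\beta$ with probability $r_i$ and $\underline\beta$ otherwise, where $0<\underline\beta<\overline\beta$. A design $r\in(0,1]^N$ has a posynomial cost $R(r)$.

Define $b$ by (3), with
$$d=\max_id_i,\qquad \Delta=(\overline\beta-\underline\beta)\sqrt{\overline\beta/\underline\beta}.$$
This number depends neither on the graph nor on $r$.

**Theorem 4.1.** *Every design that attains decay rate $\lambda$ with probability at least $1/2$ costs at least the optimal value of the geometric program*
$$
\begin{aligned}
\underset{r,\,y>0}{\text{minimize}}\quad&R(r)\\
\text{subject to}\quad&\bigl(\underline\beta+(\overline\beta-\underline\beta)r_i\bigr)\sum_ja_{ij}y_j+\frac\lambda2y_i\le\Bigl(d_i+\frac b2\Bigr)y_i,\\
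&r_i\le1,\qquad i=1,\dots,N.
\end{aligned}
$$

*Proof.* Assumptions A1)–A3) hold with $p_i=1/(\underline\beta+(\overline\beta-\underline\beta)r_i)$. Theorem 3.1 gives $\alpha(E[A])\le(b-\lambda)/2$. On each connected component, let $y$ be a positive Perron vector of $E[A]$. Then $(r,y)$ is feasible. ∎

This is a deterministic allocation problem of the kind solved in [15]. In this model, whatever a designer gains from the independent randomness of protection can also be gained in the averaged system by raising every recovery rate by $b/2$.

## V. Examples

### A. Sharpness

Let $N=1$, and let $A$ equal $-\Delta$ or $-3\Delta$ with equal probability. The decay rate $6\Delta$ is attained with probability $1/2$, so (2) forces $b\ge2\Delta$. Adding an isolated node with a deterministic self-decay rate $d\ge3\Delta$ does not change this. Hence (3) is optimal up to its logarithmic factor.

### B. Independence

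Take a star with $n$ leaves, and keep each arc independently with probability $q=\mu/\sqrt n$, where $\mu$ is fixed and $n$ is large. Then $\rho(M)=\mu$, while the row of the hub forces $\|B-M\|\to\infty$ in probability. Bounds based on this norm therefore give no information. Theorem 3.2 gives $\rho(B)\ge\mu-O(\log^5(e+\mu))$ with probability $0.99$. In fact, $\rho(B)^2$ is binomial with mean $\mu^2$.

Now keep the same marginals, but make the two arcs of each edge mutually exclusive. The digraph is acyclic, so $\rho(B)=0$ for every $\mu$. The theorems therefore fail if opposite arcs may be dependent.

### C. Reversibility

Arrange $n\ge3$ groups of $w$ nodes in a directed ring. Keep each arc from one group to the next independently with probability $1/2$, and let $A=B-I$. The mean is a normal matrix with constant row and column sums, and
$$\alpha(E[A])=w/2-1,\qquad d=1,\qquad \Delta=1/2.$$
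With probability at least $1-\exp(-n2^{-w^2})$, some group has no arc to the next. Then $B$ is nilpotent and $\alpha(A)=-1$. Since $w$ is arbitrary, no bound depending only on $d$ and $\Delta$ holds when A2) is replaced by normality of the mean.

## VI. Conclusion

For positive networks of scalar subsystems with independent bounded coefficients and a reversible mean, we have shown that the averaged inequality (1) is also necessary for stability with probability at least $1/2$, once $-aI$ is replaced by $bP$. The allowance $b$ is the fluctuation of one coefficient times a polylogarithmic factor, and it does not depend on the size of the network. We do not know whether that factor can be removed. Subsystems with dependent entries inside a block or a row, which [1] also considers, are not covered.
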